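# A note on greedy algorithms for set-union knapsack with bounded frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arulselvan stated that a greedy algorithm, with either of two selection rules, approximates the set-union knapsack problem within $1-e^{-1/d}$ when each element lies in at most $d$ items. We give a short proof of the stronger factor $\min\{1/d,2/3\}$. It applies to his rule based on uncovered weight, and to his fixed-order rule after one correction: elements covered by the starting pair must be left out of the ratios. A correction is necessary, since without one the stated guarantee is false for every $d\ge5$. For the two rules that we analyse, the factor $1/d$ is tight for every $d\ge 2$.

*Keywords:* set-union knapsack, greedy, approximation, bounded frequency

## 1. Introduction

An instance of the set-union knapsack problem (SUKP) has a finite set of elements with weights $w_v\ge0$, a finite set $\mathcal S$ of items with profits $p_i\ge0$, and a budget $B\ge 0$. Item $i$ covers a set $S_i$ of elements. For $X\subseteq\mathcal S$, write
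$$S(X)=\bigcup_{i\in X}S_i,\qquad W(X)=\sum_{v\in S(X)}w_v,\qquad P(X)=\sum_{i\in X}p_i .$$
The set $X$ is *feasible* if $W(X)\le B$, and the goal is a feasible set $OPT$ of maximum profit. Goldschmidt, Nehme and Yu [4] gave an exact dynamic program, and Taylor [9] gave approximation algorithms for items of bounded size. We assume instead that each element lies in at most $d$ items, for an integer $d\ge1$. This includes the densest $k$-subgraph problem in graphs of maximum degree $d$.

For this case, Arulselvan [1, Theorem 2.4] states the factor $1-e^{-1/d}$ for an algorithm that greedily extends every feasible pair of items. His argument, the only one known to us, adapts that of Khuller, Moss and Naor [6] for budgeted maximum coverage. It bounds the gain in each step, obtains a product formula by induction, and then optimizes the product. The analysis of [6] was later refined in [3, 7], for submodular profits and additive weights.

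We replace these three steps by one comparison with a threshold ratio. This gives $1/d$ for $d\ge2$, the factor suggested at the end of [1], and $2/3$ for $d=1$. Both exceed $1-e^{-1/d}$.

The statement needs some care. Two selection rules are given in [1], one in the pseudocode and one in the accompanying text, and the same guarantee is asserted for both. We prove it for the rule in the text as it stands. For the rule in the pseudocode the assertion is false when $d\ge5$ (Proposition 2.3), and we prove it for all $d$ after a small correction. The counterexample plays no part in the proof, which consists of Lemma 2.1 and Theorem 2.2.

The ingredients are classical. The threshold comparison is the optimality argument for Dantzig's fractional knapsack rule [2]. Guessing the most profitable items goes back to Sahni [8], and we stop at the first rejected optimal item as in [1, 6]. Splitting the weight of an element among its items is from [1], which also proposes an analysis by linear programming and outlines one for the factor $1/(2d)$. Additive upper bounds on a submodular cost are used more generally by Iyer and Bilmes [5].

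## 2. Algorithm and Analysis

Let $d_v\le d$ be the number of items containing element $v$. The greedy subroutine starts from a feasible *seed* $Y$ and ranks items by their profit divided by a *price* $c_i$. An item of price zero has ratio $+\infty$, and ties are broken arbitrarily.

**GREEDY**$(Y)$

1. Set $G=Y$. All other items are unexamined.
2. While unexamined items remain, examine one with the largest ratio $p_i/c_i$. Add it to $G$ if $W(G\cup\{i\})\le B$, and reject it otherwise.
3. Return $G$.

The full algorithm runs GREEDY$(Y)$ for every feasible pair $Y$. Its output $A$ is the most profitable set among these results and the feasible sets of at most one item.

For a given seed, put
$$\bar c_i=d\sum_{v\in S_i\setminus S(Y)}\frac{w_v}{d_v}.$$
We allow either of the following prices.

* The *marginal rule* uses the weight not yet covered, $c_i=W(G\cup\{i\})-W(G)$. This is the rule in the text of [1, Section 2].
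* The *residual rule* uses $c_i=\bar c_i$. The pseudocode of [1] sums over all of $S_i$ instead of $S_i\setminus S(Y)$, and we call that the *uncorrected rule*. The common factor $d$ does not affect the order.

Since $Y\subseteq G$ and $d_v\le d$, the marginal and residual rules always satisfy
$$W(G\cup\{i\})-W(G)\le c_i\le\bar c_i. \tag{1}$$
This is all that we use about the prices.

**Lemma 2.1.** *Let $O\supseteq Y$ be feasible, and let $q\ge0$ be an upper bound on the profit of each item in $O\setminus Y$. If the prices satisfy (1), then the set $G$ returned by GREEDY$(Y)$ satisfies*
$$P(O\setminus Y)\le d\,\bigl(P(G\setminus Y)+q\bigr).$$

*Proof.* Put $R=O\setminus Y$ and $b=B-W(Y)$. If no item of $R$ is rejected, then $R\subseteq G\setminus Y$ and we are done. Otherwise let $r$ be the first rejected item of $R$, and let $T$ consist of $r$ and the items added to the seed before it. For $i\in T$, let $c_i$ denote its price when it was examined. Then
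$$\sum_{i\in T}c_i\ge W(Y\cup T)-W(Y)>b,\qquad \sum_{i\in R}\bar c_i\le d\,\bigl(W(O)-W(Y)\bigr)\le db .$$
The first bound follows by telescoping (1), as $r$ was rejected. The second holds because $v$ lies in at most $d_v$ items of $R$.

Let $\rho=\min_{i\in T}p_i/c_i$, which is finite since the rejection of $r$ forces $c_r>0$. Every $i\in T$ has $p_i\ge\rho c_i$. Every $i\in R\setminus T$ was still unexamined when the item attaining $\rho$ was chosen, so $p_i\le\rho\bar c_i$ by (1). Hence
$$P(R)-\rho db\;\le\;\sum_{i\in R}(p_i-\rho\bar c_i)\;\le\;\sum_{i\in T}(p_i-\rho c_i)\;\le\;P(T)-\rho b\;\le\;d\,\bigl(P(T)-\rho b\bigr).$$
The second inequality drops the nonpositive terms of $R\setminus T$, uses $c_i\le\bar c_i$ on $R\cap T$, and adds the nonnegative terms of $T\setminus R$. The last holds because the sum over $T$, and hence $P(T)-\rho b$, is nonnegative. Cancelling $\rho db$ gives $P(R)\le dP(T)\le d\,(P(G\setminus Y)+q)$. □

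**Theorem 2.2.** *Suppose each element lies in at most $d$ items. With the marginal or the residual rule,*
$$P(A)\ge\min\{1/d,\,2/3\}\,P(OPT)\ge(1-e^{-1/d})\,P(OPT).$$

*Proof.* If $|OPT|\le1$, the output is optimal. Otherwise let $Y$ consist of the two most profitable items of $OPT$. Lemma 2.1, with $O=OPT$ and $q=P(Y)/2$, gives
$$P(OPT)\le\Bigl(1+\frac d2\Bigr)P(Y)+d\,P(G\setminus Y)\le\max\Bigl\{d,\frac32\Bigr\}P(G).$$
Finally, $P(G)\le P(A)$, and $1-e^{-1/d}$ is at most both $1/d$ and $1-1/e<2/3$. □

We close with remarks on the correction and on tightness. The proof of [1, Theorem 2.4] uses the inequality $W(T)\ge B$, whereas the rejection of $r$ gives only $W(Y\cup T)>B$. The first part of the next proposition shows that this gap cannot be closed for the uncorrected rule. The second answers, for the other two rules, the question on tightness raised in [1].

**Proposition 2.3.**

(a) *For every $d\ge5$, there is an instance on which the uncorrected rule gives $P(A)<(1-e^{-1/d})P(OPT)$.*

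(b) *For every $d\ge2$, neither the marginal nor the residual rule guarantees a factor greater than $1/d$.*

*Proof.* Take an integer $t\ge5$, and put $B=t$ and $N=td$. The elements are the $d$-subsets of $\{1,\dots,N\}$, with equal weights summing to $t$, and one further element $z$ of weight $\beta$. For $1\le i\le N$, *regular* item $i$ covers the subsets containing $i$. It has weight $1$, and we give it profit $1$. Another $d$ items cover only $z$. One of them, the *decoy*, has profit $\pi>0$, and the others have profit $0$. Every element lies in exactly $d$ items. The regular items together are feasible, so $P(OPT)\ge td$.

Any three regular items cover weight $t-u$, where
$$u=t\,\frac{\binom{N-3}{d}}{\binom Nd}=t\prod_{j=0}^{2}\Bigl(1-\frac d{N-j}\Bigr)\le t\Bigl(1-\frac1t\Bigr)^3<t-2 .$$
We will choose $u<\beta\le t-2$. A feasible set covering $z$ then contains at most two regular items, and so has profit at most $\pi+2$. The same bound holds for single items. A pair that does not cover $z$ consists of two regular items and leaves room for the decoy. Therefore, if the decoy is examined first from every such pair, then
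$$\frac{P(A)}{P(OPT)}\le\frac{\pi+2}{td}. \tag{2}$$

(a) Take $t=5$ and $\pi=3-5/(2d)$. If $d=5$, then $u=57/23<5/2=\pi$. If $d\ge6$, then $u\le64/25<31/12\le\pi$. So we can choose $\beta$ with $u<\beta<\pi<t-2$. Under the uncorrected rule, regular items have ratio $1$ and the decoy has ratio $\pi/\beta>1$. Thus (2) gives
$$\frac{P(A)}{P(OPT)}\le\frac1d-\frac1{2d^2}<1-e^{-1/d}.$$

(b) Take $\beta=t-2$ and $\pi=t+1$. Two regular items share weight $(d-1)/(N-1)\le1/t$. From a seed of two regular items, every other regular item therefore has initial price at least $1-2/t$ under either rule. Its ratio is at most $t/(t-2)$, while that of the decoy is $(t+1)/(t-2)$. So (2) gives the bound $(t+3)/(td)$, which tends to $1/d$ as $t\to\infty$. □

The uncorrected rule still achieves $2/(3d+1)$ if ties are broken in a fixed order. To see this, note that it satisfies (1) for the empty seed, and let $H$ be the result of GREEDY$(\emptyset)$. Either $|H|\le1$, or the run seeded with the first two items added to $H$ also returns $H$. Hence $P(H)\le P(A)$. We may assume $|OPT|\ge2$. Let items $1$ and $2$ be its most profitable ones, with $p_1\ge p_2$, so that $p_1+p_2\le P(A)$. Lemma 2.1, with $Y=\emptyset$, $O=OPT\setminus\{1\}$ and $q=p_2$, gives
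$$P(OPT)\le dP(H)+p_1+dp_2\le dP(A)+\frac{d+1}2(p_1+p_2)\le\frac{3d+1}2P(A).$$

For $d=1$ the uncorrected and residual rules coincide, so Theorem 2.2 applies. We do not determine whether the uncorrected rule attains $1-e^{-1/d}$ for $d=2,3,4$.
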